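# Control Lyapunov Function Design without Configuration Constraints: Optimal Rates and Certified Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houska, Müller, and Villanueva characterized by convex conditions the control Lyapunov functions (CLFs) whose polyhedral epigraph has a prescribed face configuration. We show that the configuration constraint can be removed without losing convexity. For nominal and min-max problems with $n$ states, this leads to a single convex program that returns a CLF and a certified bound on its distance to the infinite horizon cost. Under growth or invariance conditions on the stage cost, a system-independent template with $O(\varepsilon^{-n})$ facets achieves accuracy $\varepsilon$, and $O(\varepsilon^{-n/2})$ facets suffice for strongly convex costs. Both orders are optimal. In contrast, every system-independent configuration-constrained template needs $\Omega(\varepsilon^{-n^2})$ and $\Omega(\varepsilon^{-n^2/2})$ facets, respectively. We also determine the size of universal Minkowski classes of polytopes up to logarithmic factors.

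**Key words:** Linear Systems, Control Lyapunov Functions, Polyhedral Computing, Convex Optimization, Min-Max Control, Approximation Complexity

## 1 Introduction

A CLF certifies that a constrained system can be stabilized. If it is close to the infinite horizon cost, it also provides a nearly optimal feedback law and a good terminal cost for model predictive control. Polyhedral CLFs are difficult to optimize, because their descent condition must be checked at vertices [5], and vertices depend non-convexly on facet offsets. Even verifying control invariance of a polytope in facet representation is coNP-complete [4].

Houska, Müller, and Villanueva [1] avoid this difficulty by fixing the face configuration of the epigraph, as proposed for tube control in [3]. Their Theorems 1 and 2 characterize all nominal and robust CLFs with this configuration by convex conditions. Two questions remain open in [1]. The templates are chosen heuristically, with no guarantee of accuracy or feasibility. Moreover, the accuracy of a min-max design is verified by scenario problems whose size is exponential in the horizon.

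The closest subsequent work is [2]. It proves that for each $\varepsilon>0$ a single configuration-constrained template, reusable across systems, approximates all compact convex sets of unit diameter within $\varepsilon$. Its main theorem does not bound the size of this template. Heuristics for refining templates are developed in [6].

Other approaches to the infinite horizon cost include relaxed dynamic programming [7], value iteration on grids of slopes for discounted problems [8], and quadratic lower bounds for min-max problems [9]. From [7] we borrow the idea of inflating an approximate value function to gain a descent margin. Our lower bounding construction adapts the device by which Trodden [10] computes an invariant polytope with one linear program.

After a Legendre transform, a configuration constraint asks for a convex function that is piecewise affine on a fixed mesh. Choné and Le Meur [11] showed that such functions fail to be dense for many families of meshes. Known remedies in finite element analysis relax convexity [12] or adapt the stencil to the solution [13]. We quantify this obstruction for arbitrary meshes, and we bypass it without relaxing the Lyapunov inequality.

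### 1.1 Contribution

Theorem 1 gives convex CLF conditions that contain no configuration constraint. On the configuration cone they are equivalent to those of [1, Theorems 1 and 2]. Theorem 2 turns them into one convex program with an error certificate and convergence rates, including for min-max problems. Theorem 3 shows that the rates are optimal and that no configuration-constrained template attains them.

For $n\ge2$ and templates chosen before the system is known, the numbers of facets for accuracy $\varepsilon$ compare as follows.

| Stage cost | Configuration-constrained [1,2] | This paper | Any template |
|---|---|---|---|
| Lipschitz | $\Omega(\varepsilon^{-n^2})$ | $O(\varepsilon^{-n})$ | $\Omega(\varepsilon^{-n})$ |
| Strongly convex | $\Omega(\varepsilon^{-n^2/2})$ | $O(\varepsilon^{-n/2})$ | $\Omega(\varepsilon^{-n/2})$ |

Theorem 4 shows that the exponent $n^2$ is sharp. This makes the existence result of [2] quantitative.

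### 1.2 Overview

- Section 2 recalls the definition of CLFs.
- Section 3 derives the configuration-free conditions.
- Section 4 presents the design program and its error analysis.
- Section 5 analyzes the complexity of templates.
- Section 6 concludes.

### 1.3 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\mathbb K=\{0\}\times\mathbb R_+\subset\mathbb R^{n+1}$ for the vertical ray. A set $X$ has indicator function $I_X$ and support function $H_X$. The conjugate of $M$ is $M^*(p)=\sup_x\,p\cdot x-M(x)$. The positive constants $c$ and $C$ may change from line to line. They never depend on the resolution or on the accuracy.

## 2 Control Lyapunov Functions

### 2.1 Constrained Linear Systems

We consider the system
$$x^+=f_d(x,u):=Ax+Bu+w,\qquad d=(A,B,w)\in\mathbb D,$$
with constraints $x\in\mathbb X\subseteq\mathbb R^n$ and $u\in\mathbb U$. In the nominal case, $\mathbb D$ is a singleton with $w=0$.

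**Assumption 1.** The sets $\mathbb X$ and $\mathbb U$ are closed and convex, and $\mathbb D$ is non-empty and compact. The stage cost $L$ is finite, convex, and non-negative.

### 2.2 Nominal and Robust CLFs

**Definition 1.** A closed convex function $M$ with compact domain and $\min M=0$ is a *robust $L$-CLF* if $\operatorname{dom}M\subseteq\mathbb X$ and every $x\in\operatorname{dom}M$ admits a $u\in\mathbb U$ with
$$L(x,u)+M(f_d(x,u))\le M(x)\qquad\forall d\in\mathbb D. \tag{1}$$
In the nominal case, it is an *$L$-CLF* if it is also positive definite.

These are the notions used in [1]. For a closed convex set $\mathbb Y\subseteq\mathbb R^n\times\mathbb U$ of admissible pairs, define
$$\mathcal S(M):=\{(x,t)\mid \exists u:\ (x,u)\in\mathbb Y,\ \ L(x,u)+M(f_d(x,u))\le t\ \ \forall d\in\mathbb D\}.$$
If $M$ is convex, then $\mathcal S(M)$ is convex and $\mathcal S(M)+\mathbb K=\mathcal S(M)$. For $\mathbb Y=\mathbb X\times\mathbb U$, the descent condition of Definition 1 reads $\operatorname{epi}M\subseteq\mathcal S(M)$.

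## 3 CLF Construction without Configuration Constraints

### 3.1 Representation of Epigraphs

**Assumption 2.** The matrix $F\in\mathbb R^{\mathsf f\times(n+1)}$ has rows $F_j=(G_j,h_j)$ with $h_j\le0$, and not all $h_j$ vanish. The vectors $G_j$ with $h_j=0$ positively span $\mathbb R^n$.

Whenever $P(z):=\{\xi\mid F\xi\le z\}$ is non-empty, it is the epigraph of a convex piecewise affine function $M_z$ with compact domain. In a *configuration triplet* $(F,E,V)$ of [1], the matrices $E$ and $V_1,\dots,V_{\mathsf v}$ satisfy
$$Ez\le0\quad\Longrightarrow\quad P(z)=\operatorname{conv}(V_1z,\dots,V_{\mathsf v}z)+\mathbb K. \tag{2}$$
We use no other property of such triplets.

### 3.2 Covers

**Definition 2.** Index sets $\sigma_1,\dots,\sigma_{\mathsf v}\subseteq\{1,\dots,\mathsf f\}$ form a *cover* if the cones $\operatorname{cone}\{F_j\mid j\in\sigma_i\}$ cover the half-space $\{c\in\mathbb R^{n+1}\mid c_{n+1}\le0\}$.

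The cones may overlap, and they need not be the normal cones of any polyhedron.

**Proposition 1.** *Every configuration triplet has a cover $\sigma_1,\dots,\sigma_{\mathsf v}$ such that $F_jV_iz=z_j$ whenever $j\in\sigma_i$ and $Ez\le0$.*

*Proof.* Fix $\bar z$ in the relative interior of $\{z\mid Ez\le0\}$, and let $\sigma_i$ collect the rows that are active at $V_i\bar z$. For $j\in\sigma_i$, the linear function $z_j-F_jV_iz$ is non-negative on this cone and vanishes at $\bar z$. Hence it vanishes on the whole cone. Each $c$ with $c_{n+1}\le0$ is maximized over $P(\bar z)$ at some $V_i\bar z$. By linear programming duality, it lies in the cone generated by the rows in $\sigma_i$. ∎

The following elementary consequence of weak duality replaces (2). It holds for every $z$.

**Lemma 1.** *Given a cover, let the points $\xi_1,\dots,\xi_{\mathsf v}$ satisfy $F_j\xi_i\ge z_j$ for all $j\in\sigma_i$. Then $P(z)\subseteq\operatorname{conv}(\xi_1,\dots,\xi_{\mathsf v})+\mathbb K$.*

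*Proof.* Otherwise some $\xi\in P(z)$ is strictly separated from the right-hand side by a vector $c$. Thus $c_{n+1}\le0$ and $c\cdot\xi>c\cdot\xi_i$ for all $i$. Write $c=\sum_{j\in\sigma_i}\theta_jF_j$ with $\theta\ge0$. Then $c\cdot\xi\le\sum_j\theta_jz_j\le c\cdot\xi_i$, a contradiction. ∎

### 3.3 CLFs with Polyhedral Epigraphs

As in [1], we use the convex functions $D_j(x,u):=\max_{d\in\mathbb D}G_jf_d(x,u)$. Let $\mathcal Z$ be the set of all $z$ for which there are *witnesses* $(x_i,u_i,t_i,y_i)$, $i=1,\dots,\mathsf v$, such that
$$
\begin{aligned}
&(x_i,u_i)\in\mathbb Y,\qquad L(x_i,u_i)+y_i\le t_i,\\
&D_j(x_i,u_i)+h_jy_i\le z_j\qquad\text{for all } j,\\
&G_jx_i+h_jt_i\ge z_j\qquad\text{for all } j\in\sigma_i.
\end{aligned}\tag{3}
$$
The minimum of $M_z$ is fixed by one of two linear normalizations.

- **(N1)** One row of $F$ is $(0,-1)$, its offset is zero, and $Gx_{\mathsf s}\le z$ for some $x_{\mathsf s}$.
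- **(N2)** The vector $(0,-1)$ is interior to the cone of $\sigma_1$, $z\ge0$, and $z_j=0$ for all $j\in\sigma_1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let a cover be given.*

1. *The conditions (3) are jointly convex in $z$ and the witnesses, and every $z\in\mathcal Z$ satisfies $P(z)\subseteq\mathcal S(M_z)$. For $\mathbb Y=\mathbb X\times\mathbb U$, the function $M_z$ is then a robust $L$-CLF under (N1), and a positive definite one under (N2).*
2. *If the cover comes from Proposition 1 and $Ez\le0$, then $z\in\mathcal Z$ holds if and only if $P(z)\subseteq\mathcal S(M_z)$.*

*Proof.* Convexity is clear. The second line of (3) states that $M_z(f_d(x_i,u_i))\le y_i$ for all $d$. Hence the first two lines are solvable in $(u_i,y_i)$ exactly if $(x_i,t_i)\in\mathcal S(M_z)$. By the third line and Lemma 1,
$$P(z)\subseteq\operatorname{conv}\{(x_i,t_i)\}_i+\mathbb K\subseteq\mathcal S(M_z).$$
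Under (N1), we have $M_z\ge0$ and $M_z(x_{\mathsf s})=0$. Under (N2), the vector $(p,-1)$ lies in the cone of $\sigma_1$ for all small $p$. Thus $M_z(x)\ge p\cdot x$ for these $p$, while $z\ge0$ gives $M_z(0)\le0$. This proves the first statement.

For the converse in the second statement, take $(x_i,t_i)=V_iz\in P(z)\subseteq\mathcal S(M_z)$. By Proposition 1, the third line of (3) holds with equality. ∎

Consequently, the conditions of [1, Theorems 1 and 2] describe exactly the normalized points of $\mathcal Z$ that satisfy $Ez\le0$. Dropping this constraint requires no further witnesses. The witnesses may now lie outside $P(z)$, and the face configuration of $P(z)$ is free to change. Outside the configuration cone, (3) is sufficient but need not be necessary. The next section bounds what is lost.

## 4 CLF Design via Convex Optimization

### 4.1 Hamilton-Jacobi-Bellman Equation

We work in the setting of [1, Section 4], with a compact input set and a target in the interior of the domain.

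**Assumption 3.** The sets $\mathbb U$, $X\subseteq\mathbb X$, and $\emptyset\ne X_{\mathsf s}\subset\operatorname{int}X$ are compact and convex, and $\lambda\in[0,1)$. Every $x\in X$ has an input for which all successors lie in $\lambda X+(1-\lambda)X_{\mathsf s}$. Every $x\in X_{\mathsf s}$ has an input of cost zero for which all successors lie in $X_{\mathsf s}$.

Fix a box $X'$ that contains $X$ in its interior. From now on,
$$\mathbb Y:=\{(x,u)\in X'\times\mathbb U\mid f_d(x,u)\in X\ \ \forall d\in\mathbb D\},\qquad \bar L:=\max_{X'\times\mathbb U}L.$$
Since $\lambda X+(1-\lambda)X_{\mathsf s}\subset\operatorname{int}X$, there is a $\rho>0$ such that every $x\in X+\rho\mathbb B$ has a $u$ with $(x,u)\in\mathbb Y$. For a function $M$ that is continuous and convex on $X$, the Bellman operator
$$TM(x):=\min_{u:\,(x,u)\in\mathbb Y}\ \max_{d\in\mathbb D}\ L(x,u)+M(f_d(x,u))$$
therefore yields a convex function that is finite on $X+\rho\mathbb B$.

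Let $J$ be the pointwise infimum of all robust $L$-CLFs with domain $X$. It is the infinite horizon worst-case cost under the state constraint $X$. Indeed, the iterates $T^i0$ increase and stay below every such CLF, and their limit satisfies (1) by compactness.

To bound $J$, set $\Psi(x):=\min\{t\in[0,1]\mid x\in tX+(1-t)X_{\mathsf s}\}$. Mixing the two inputs of Assumption 3 with weights $\Psi(x)$ and $1-\Psi(x)$ gives $L\le\bar L\Psi(x)$ and $\Psi(x^+)\le\lambda\Psi(x)$. Thus $\bar J\Psi+I_X$ is a robust $L$-CLF for $\bar J:=\bar L/(1-\lambda)$. In particular, $J\le\bar J$ on $X$ and $J=0$ on $X_{\mathsf s}$.

Convergence rates are proved under either of two conditions.

- **(A) Regulation to the origin.** We have $w=0$ on $\mathbb D$, $X_{\mathsf s}=\{0\}$, and $0\in\mathbb U$. For some $q\ge1$ and $\alpha,\beta>0$,
$$\alpha|x|^q\le L(x,u)\le\beta(|x|^q+|u|^q)\quad\text{on }X\times\mathbb U.$$
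- **(B) Regulation to a set.** If $(x,u)\in X\times\mathbb U$ and $L(x,u)=0$, then all successors lie in $\operatorname{int}X_{\mathsf s}$.

Condition (A) covers norm costs and positive definite quadratic costs, with or without multiplicative uncertainty. Condition (B) covers additive disturbances. It holds for the set-regulation cost of [1, Section 5.2] when the target is mapped into its own interior.

**Remark 1.** Some condition like (B) is needed. Let $n=2$, $A=0$, $w\in\mathbb B$, $X=2\mathbb B$, and $L=\operatorname{dist}(x,\mathbb B)+|u|^2$. Every robust $L$-CLF has the zero set $\mathbb B$, so none is piecewise affine on $X$.

### 4.2 A System-Independent Template

Fix a resolution $k\in\mathbb N$ and a slope bound
$$\Lambda\ge2(\bar L+\bar J+1)/\rho.$$
Divide the boundary of $[-1,1]^n$ into $(n-1)$-dimensional cubes of side $1/k$. A *patch* $Q$ is the set of corners of one such cube, and $\Gamma$ is the set of all corners. Put $r_l:=\Lambda(l/k)^2$ for $l=0,\dots,k$.

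The rows of $F$ are $(g,0)$ for $g\in\Gamma$ and $(p_j,-1)$ for $j\in\mathcal J$. Here the *slopes* $p_j$ enumerate the points $r_lg$, and $p_0=0$. For each patch $Q$, the cover contains

- the *bounded cells* $\{(rg,-1)\mid g\in Q,\ r\in\{r_{l-1},r_l\}\}$ for $l=1,\dots,k$, and
- the *unbounded cell* $\{(\Lambda g,-1),(g,0)\mid g\in Q\}$.

This is a cover, since every $p\in\mathbb R^n$ is a non-negative multiple of a convex combination of some patch. We have $\mathsf f,\mathsf v=O(k^n)$.

The slopes of a bounded cell $\sigma$ with index $l$ have diameter $\delta_\sigma\le3\sqrt n\,\Lambda l/k^2$. Each $p$ in their convex hull satisfies $r_l\le4|p|+\Lambda/k^2$. Therefore
$$\delta_\sigma\le C/k,\qquad \delta_\sigma^2\le Ck^{-2}\big(|p|+k^{-2}\big). \tag{4}$$

We freeze the offset of each row $(g,0)$ at $H_X(g)$. On $X$ we then have $M_z(x)=\max_{j\in\mathcal J}(p_j\cdot x-z_j)$.

### 4.3 Optimal CLFs with Certified Accuracy

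The design program optimizes a CLF parameter $z$ together with a second parameter $\zeta$, which will describe a lower bound on $J$:
$$
\begin{aligned}
\max\quad&2\sum_{j\in\mathcal J}\zeta_j-\gamma\\
\text{s.t.}\quad& z\in\mathcal Z,\quad z_0=\zeta_0=0,\quad x_{\mathsf s}\in X,\\
&p_j\cdot x_{\mathsf s}\le z_j,\quad\zeta_j-z_j\le\gamma&&\forall j\in\mathcal J,\\
&(\check x_j,\check u_j)\in\mathbb Y,\quad\check x_j\in X,\quad L(\check x_j,\check u_j)+\check y_j\le p_j\cdot\check x_j-\zeta_j&&\forall j\in\mathcal J\setminus\{0\},\\
&D_{j'}(\check x_j,\check u_j)-\check y_j\le\zeta_{j'}&&\forall j\in\mathcal J\setminus\{0\},\ j'\in\mathcal J.
\end{aligned}\tag{5}
$$
This is a convex program with $O(k^n)$ variables and $O(k^{2n})$ constraints. It involves no prediction horizon, no scenario tree, and no vertex enumeration.

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

1. *If (5) is feasible, it has a solution. For every solution, $M:=M_z+I_X$ is a robust $L$-CLF with domain $X$, and*
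$$J\le M\le J+\gamma\quad\text{on }X.$$
2. *Under (A) or (B), Problem (5) is feasible for all $k\ge k_0$, and its solutions satisfy $\gamma\le C/k$.*
3. *If (A) holds with $q=2$ and $L(x,u)-\alpha|x|^2$ is convex, then $\gamma\le C/k^2$ for all $k\ge k_0$.*

*Under (A), $M$ is positive definite, and $k_0$ and $C$ depend only on $n,X,\mathbb U,\lambda,\rho,q,\alpha,\beta$, and $\Lambda$.*

The proof uses two lemmas. The first identifies the optimal $\zeta$ by Tarski's fixed point argument [17].

**Lemma 2.** *The vectors $\zeta$ with $\zeta_0=0$ that satisfy the last two lines of (5) have a greatest element $\bar\zeta$. Put $\underline M:=M_{\bar\zeta}$ and $W:=T\underline M+I_X$. Then*
$$\bar\zeta_j=W^*(p_j)\quad\forall j\in\mathcal J,\qquad 0\le\underline M\le W\le J\quad\text{on }X.$$

*Proof.* The constraints state that $\zeta_j\le\Theta_j(\zeta):=\max_{x\in X}\,p_j\cdot x-TM_\zeta(x)$ for $j\ne0$. The map $\Theta$ is non-decreasing, and $\Theta_j\le H_X(p_j)$.

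Let $\tilde M$ be any robust $L$-CLF with domain $X$, and put $\zeta_j=\tilde M^*(p_j)$. Then $M_\zeta\le\tilde M$ and $TM_\zeta\le\tilde M$ on $X$, so this $\zeta$ is feasible.

By monotonicity, the componentwise supremum $\bar\zeta$ of all feasible vectors is feasible, and so is $(0,\Theta(\bar\zeta))$. Hence $\bar\zeta_j=\Theta_j(\bar\zeta)=W^*(p_j)$ for $j\neq0$. Moreover, $\underline M\le\tilde M$, and thus $W\le\tilde M$, for every $\tilde M$. This gives $W\le J$ and $W^*(0)=0=\bar\zeta_0$. Finally, $\underline M\le W^{**}=W$. ∎

The second lemma produces feasible points. We say that a function $N$ on $X$ has *margin* $\mu$ at $x$ if some $u$ with $(x,u)\in\mathbb Y$ satisfies
$$L(x,u)+N(f_d(x,u))\le N(x)-\mu\qquad\forall d\in\mathbb D.$$

We also need a geometric observation. Let $S$ be compact and convex, let $\rho'>0$, and let $k$ be large in terms of $n$, $\rho'$, and $\operatorname{diam}S$. Then, for every patch $Q$,
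$$\exists x\in S+\rho'\mathbb B:\qquad g\cdot x\ge H_S(g)+\rho'/2\quad\forall g\in Q. \tag{6}$$
To see this, fix $g_0\in Q$ and a maximizer $x_0$ of $g_0$ over $S$, and put $x=x_0+\rho'g_0/|g_0|$. Since $|g_0|\ge1$ and $|g-g_0|\le\sqrt n/k$, we get $g\cdot x\ge H_S(g)+\rho'-(\operatorname{diam}S+\rho')\sqrt n/k$.

**Lemma 3.** *Let $N:X\to[0,\bar J+1]$ be lower semi-continuous, not necessarily convex, with $\min N=0$. Let $z_j:=\max_X(p_j\cdot x-N(x))$ be attained at $\hat x_j$, and let $k$ be large.*

1. *Every unbounded cell has a witness.*
2. *A bounded cell $\sigma$ has a witness if, for some $j\in\sigma$, the function $N$ has margin $\delta_\sigma\max_{j'\in\sigma}|\hat x_{j'}-\hat x_j|$ at $\hat x_j$.*
3. *If all cells have witnesses, then (5) is feasible with $\zeta=\bar\zeta$ and $\gamma=\sup_X(N-W)$.*

*Proof.* Note that $M_z\le N$ on $X$.

For an unbounded cell, take $x$ from (6) with $S=X$ and $\rho'=\rho$. Choose any $u$ with $(x,u)\in\mathbb Y$, and put $t=\bar L+\bar J+1$. Then $(x,t)\in\mathcal S(M_z)$ and $g\cdot x\ge H_X(g)$. Moreover, $\Lambda g\cdot x-t\ge H_X(\Lambda g)$, which is at least the offset of the slope $\Lambda g$ because $N\ge0$.

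For a bounded cell, let $\mu$ be the stated margin, so that $(\hat x_j,N(\hat x_j)-\mu)\in\mathcal S(M_z)$. Optimality of $\hat x_j$ gives $N(\hat x_{j'})-N(\hat x_j)\ge p_j\cdot(\hat x_{j'}-\hat x_j)$. Hence, for all $j'\in\sigma$,
$$p_{j'}\cdot\hat x_j-N(\hat x_j)-z_{j'}\ \ge\ -(p_{j'}-p_j)\cdot(\hat x_{j'}-\hat x_j)\ \ge\ -\mu,$$
which is the third line of (3).

Finally, $z_0=0$, any zero of $N$ serves as $x_{\mathsf s}$, and $\bar\zeta_j-z_j=W^*(p_j)-z_j\le\sup_X(N-W)$. ∎

*Proof of Theorem 2.* The proof has five parts.

**Part I: The certificate.** All states and inputs in (5) range over compact sets. We also have
$$0\le y_i\le t_i,\qquad p_j\cdot x_{\mathsf s}\le z_j\le p_j\cdot x_i-t_i\quad\text{for all slopes }j\in\sigma_i,$$
as well as $\check y_j\ge0$, $\zeta_j\le H_X(p_j)-\check y_j$, and $\gamma\ge0$. Hence the superlevel sets of the objective are compact, and a solution exists if (5) is feasible.

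Replacing $\zeta$ by $\bar\zeta$ and increasing $\gamma$ by $\max_j(\bar\zeta_j-\zeta_j)$ preserves feasibility. It increases the objective unless $\zeta=\bar\zeta$. So every solution has $\zeta=\bar\zeta$ and the least $\gamma$ compatible with it.

By Theorem 1 and the definition of $\mathbb Y$, the function $M$ is a robust $L$-CLF with domain $X$. Thus $J\le M\le\underline M+\gamma\le J+\gamma$ on $X$. Under (A), inequality (1) gives $M(x)\ge\alpha|x|^q$, so $M$ is positive definite.

It remains to construct functions $N$ for Lemma 3 that are close to $W$.

**Part II: The residual.** On $X+\rho\mathbb B$, the function $T\underline M$ is convex with values in $[0,\bar L+\bar J]$. Hence its subgradients $p$ at any $x\in X$ satisfy $|p|\le\Lambda/2$. Such a $p$ belongs to $\partial W(x)$ and lies in the convex hull of the slopes of a bounded cell $\sigma$. Let $\check x_j$ maximize $p_j\cdot x-W(x)$. For $j\in\sigma$,
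$$W(x)-\underline M(x)\le W(x)-W(\check x_j)+p_j\cdot(\check x_j-x)\le(p_j-p)\cdot(\check x_j-x)\le C/k. \tag{7}$$
Below, the *greedy input* at $x$ is a minimizer $u$ in $T\underline M(x)$. All its successors satisfy
$$\underline M(x^+)\le W(x)-L(x,u). \tag{8}$$

**Part III: Condition (B).** By compactness, there are $\rho',\alpha>0$ with the following property. All successors of pairs in $X\times\mathbb U$ with $L\le\alpha$ lie in $X_0:=\{x\mid x+\rho'\mathbb B\subseteq X_{\mathsf s}\}$.

Let $C_1/k$ bound the right side of (7). For a large constant $K$ and $k\ge K$, put $K':=K\alpha-2C_1$ and
$$N:=(1+K/k)\,W+(K'/k)\,\mathbf 1_{X\setminus X_0}.$$
This function is lower semi-continuous and vanishes on $X_0$. Let $u$ be greedy at $x\in X\setminus X_0$.

- If $L(x,u)\le\alpha$, then $N(x^+)=0$ and $L(x,u)\le W(x)\le N(x)-K'/k$.
- If $L(x,u)>\alpha$, then (7) and (8) give
$$L(x,u)+N(x^+)\le L(x,u)+(1+K/k)\big(W(x)-L(x,u)+C_1/k\big)+K'/k\le N(x)-K'/k.$$

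So $N$ has margin $K'/k$ outside $X_0$. For large $K$, this exceeds $\delta_\sigma\operatorname{diam}X$. Lemma 3 therefore handles every bounded cell with some $\hat x_j\notin X_0$.

In the remaining cells, $z_j\le H_{X_0}(p_j)$ for all $j\in\sigma$. Take $x\in X_{\mathsf s}$ from (6) with $S=X_0$, together with an input of cost zero. Its successors lie in $X_0$, so $(x,0)\in\mathcal S(M_z)$. Also $p_j\cdot x\ge z_j$ for all $j\in\sigma$, so $(x,0)$ yields a witness. Since $N-W\le C/k$, the second statement follows under (B).

**Part IV: Condition (A).** Now $\Psi$ is the gauge of $X$. Scaling the contracting inputs gives $\Psi(x^+)\le\lambda\Psi(x)$ at cost at most $C\Psi(x)^q$. Hence, for a suitable multiple $U$ of $\Psi$, the function $U^q+I_X$ satisfies (1) with these inputs, and
$$\alpha|x|^q\le W(x)\le U(x)^q\le C|x|^q.$$
Put $\epsilon:=1/k$ for the second statement and $\epsilon:=1/k^2$ for the third. We claim that
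$$W(x)-\underline M(x)\le C_1\epsilon|x|\quad\text{on }X. \tag{9}$$

First let $\epsilon=1/k$ and $x\ne0$. Set $\delta=\max_\sigma\delta_\sigma$ and $\theta=\delta/(\alpha|x|^{q-1})$. If $\theta>1$, then $W(x)\le C\delta|x|$ and we are done. Otherwise, take $p$ as in Part II and a slope $p_j$ within distance $\delta$ of $(1-\theta)p$. Then $p_j=(1-\theta)p+\theta p'$ with $|p'|\le\alpha|x|^{q-1}$. The lower bound on $W$ gives $W^*(p')\le\alpha|x|^q$. By convexity of $W^*$,
$$\underline M(x)\ge p_j\cdot x-W^*(p_j)\ge(1-\theta)W(x)-2\theta\alpha|x|^q\ge W(x)-C\delta|x|.$$

Next let $\epsilon=1/k^2$. In this case $W-\alpha|x|^2$ is convex, and
$$p\in\partial W(x),\quad |p|\le\sqrt n\Lambda\qquad\Longrightarrow\qquad|p|\le C|x|. \tag{10}$$
Near the origin, (10) follows from $0\le W\le C|x|^2$, and elsewhere it is trivial. Strong convexity adds the term $-\alpha|\check x_j-x|^2$ to the inner product in (7). By (4) and (10),
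$$W(x)-\underline M(x)\le\delta_\sigma^2/(4\alpha)\le C\epsilon(|x|+\epsilon).$$
This proves (9) for $|x|\ge\epsilon$. For $|x|<\epsilon$, use $W\le C|x|^2$.

Now let $u$ be greedy at $x\neq0$. By (8) and (9),
$$W(x^+)\le W(x)-L(x,u)+C_1\epsilon|x^+|.$$
Call $x$ *far* if $|x|^{q-1}\ge C_2\epsilon$, where $C_2$ is a large constant. If $x$ is far and $|x^+|\ge|x|$, the last term is at most $W(x^+)/2$, and hence $W(x^+)\le2W(x)$. So $|x^+|\le C|x|$ for all far $x$, with $C$ independent of $C_2$. After increasing $C_2$, the last term is at most $\alpha|x|^q/2$. Thus, for far $x$,
$$L(x,u)+W(x^+)\le W(x)+C\epsilon|x|,\qquad W(x^+)^{1/q}\le W(x)^{1/q}-c|x|. \tag{11}$$

Let $\tau:=(C_2\epsilon)^{1/(q-1)}$ if $q>1$, and $\tau:=0$ if $q=1$. For large $k$, every $x$ with $|x|>\tau$ is far. Given $K\ge1$, define
$$N_2:=U^q+K\epsilon U,\qquad\kappa:=\max_{x\in X,\,|x|\le\tau}N_2,\qquad N_1:=W+K\epsilon W^{1/q}+\kappa,\qquad N:=\min\{N_1,N_2\}.$$
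Then $N(0)=0$, $\kappa\le CK\epsilon\tau$, and
$$W+K\epsilon W^{1/q}\le N\le W+K\epsilon W^{1/q}+\kappa. \tag{12}$$
Where $N=N_2$, use the scaled contracting input. All other points are far, and there we use the greedy input and (11). In both cases, for large $K$, the function $N$ has margin $c_1K\epsilon|x|$ at $x$, with $c_1$ independent of $K$.

For a bounded cell $\sigma$, choose $j\in\sigma$ with the largest $R:=|\hat x_j|$. Lemma 3 asks for a margin of at most $2\delta_\sigma R$. If $\epsilon=1/k$, this is at most $c_1K\epsilon R$ for large $K$, by (4). Since $N-W\le CK\epsilon$, the second statement follows under (A).

**Part V: The second-order rate.** Let $\epsilon=1/k^2$, so that $\kappa\le CK\epsilon^2$. The constants in this part do not depend on $K$. By (10), the function $W^{1/2}$ is Lipschitz on $X$. For every slope index $i$, strong convexity, optimality of $\hat x_i$, and (12) give
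$$\alpha|\hat x_i-\check x_i|^2\le(N-W)(\check x_i)-(N-W)(\hat x_i)\le CK\epsilon|\hat x_i-\check x_i|+CK\epsilon^2.$$
Hence $|\hat x_i-\check x_i|\le CK\epsilon$. Strong convexity also gives $|\check x_i-\check x_j|\le C\delta_\sigma$ for $i,j\in\sigma$. The margin required by Lemma 3 is therefore at most
$$\delta_\sigma\min\{2R,\ C(\delta_\sigma+K\epsilon)\}.$$
If $2\delta_\sigma\le c_1K\epsilon$, the available margin $c_1K\epsilon R$ suffices.

Otherwise $K\epsilon\le C\delta_\sigma$, and the required margin is at most $C\delta_\sigma^2$. By (4) and (10),
$$\delta_\sigma^2\le C\epsilon(|\check x_j|+\epsilon)\le C\epsilon R+CK\epsilon^2\le C\epsilon R+(C/K)\,\delta_\sigma^2.$$
For large $K$, this yields $\delta_\sigma^2\le C\epsilon R$, and the required margin is again at most $c_1K\epsilon R$. Hence $\gamma\le CK\epsilon$.

In Parts III–V, we fix $K$ first and then take $k_0$ so large that $N\le\bar J+1$. ∎

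## 5 Complexity of Templates

### 5.1 Test Problems

Let $X=3\mathbb B$, $A=0$, $w=0$, $\mathbb U=[-1,1]$, and $L(x,u)=\ell(x)+u^2$, with any fixed $B\neq0$. Then $J=\ell$ on $X$. We consider two classes of functions on $\mathbb R^n$:
$$\mathcal L_1:=\{\ell\text{ convex}\mid\tfrac14|x|\le\ell\le|x|\},\qquad\mathcal L_2:=\{\ell\mid\ell-\tfrac12|x|^2\text{ convex},\ \tfrac12|x|^2\le\ell\le7|x|^2\}.$$
A matrix $F$ is *$\varepsilon$-accurate* for a class if every $\ell$ in the class admits a $z$ with $|M_z-\ell|\le\varepsilon$ on $X$. For a configuration triplet, we also require $Ez\le0$. No Lyapunov inequality is imposed, so the lower bounds below apply in particular to CLF design.

The constants of Theorem 2 are uniform on both classes. Hence our template is $\varepsilon$-accurate with $\mathsf f,\mathsf v=O(\varepsilon^{-n})$ for $\mathcal L_1$, and with $\mathsf f,\mathsf v=O(\varepsilon^{-n/2})$ for $\mathcal L_2$.

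**Theorem 3.** *Let $n\ge2$. There are $c,\varepsilon_0>0$, depending only on $n$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

1. *Every $\varepsilon$-accurate matrix has $\mathsf f\ge c\,\varepsilon^{-n}$ for $\mathcal L_1$, and $\mathsf f\ge c\,\varepsilon^{-n/2}$ for $\mathcal L_2$.*
2. *Every $\varepsilon$-accurate configuration triplet has $\min\{\mathsf f,\mathsf v\}\ge c\,\varepsilon^{-n^2}$ for $\mathcal L_1$, and $\min\{\mathsf f,\mathsf v\}\ge c\,\varepsilon^{-n^2/2}$ for $\mathcal L_2$.*

The idea behind the second statement is that the conjugates must be able to bend near about $\varepsilon^{-n}$ different hyperplanes. A generic arrangement of these hyperplanes has about $\varepsilon^{-n^2}$ vertices. For exact hyperplanes, such counts go back to Beck [14]. Here the creases are only approximately flat and may branch. We therefore use an orthogonality argument in the spirit of Córdoba [15].

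### 5.2 Counting Vertices

A *vertex* of a convex piecewise affine function is a point at which its subdifferential has non-empty interior. Fix a unit vector $e$ and the cap $\mathcal A:=\{a\mid|a|=1,\ a\cdot e\ge0.9\}$.

**Proposition 2.** *Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a ball. There are $\eta,c,s_0>0$ with the following property. Let $0<s\le s_0$, and let $\mathcal C$ be a convex cone of convex piecewise affine functions on $\Omega$ that contains all affine functions. Suppose that for all $a\in\mathcal A$ and $b\in\mathbb R$ there is a $\varphi\in\mathcal C$ with*
$$\big|\varphi(p)-\tfrac12(a\cdot p)^2\big|\le\eta s^2\qquad\text{for all }p\in\Omega\text{ with }|a\cdot p-b|\le2s. \tag{13}$$
*Then some $\Phi\in\mathcal C$ has at least $cs^{-n^2}$ vertices in $\operatorname{int}\Omega$ and at least $cs^{-n^2}$ affine pieces.*

*Proof.* After translating and scaling, we may assume that $\Omega=3\mathbb B$. We take $\eta\le1$. Let $a_1,\dots,a_m$ be a maximal $s$-separated subset of $\mathcal A$. For small $s$,
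$$m\ge cs^{1-n},\qquad c_0I\preceq S:=\frac1m\sum_ia_ia_i^\top\preceq I,$$
where $c_0>0$ depends only on $n$.

Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Choose also a smooth cutoff $0\le\omega\le1$ supported in $2\mathbb B$ and equal to one on $\mathbb B$. Put
$$\chi_{il}(p):=\omega(p)\,\chi(a_i\cdot p/s-l).$$
For each $i$, only $O(1/s)$ of these functions are non-zero. For those, let $\varphi_{il}$ satisfy (13) with $a=a_i$ and $b=ls$, and put $e_{il}:=\varphi_{il}-\frac12(a_i\cdot p)^2$. Define
$$\Phi:=\sum_{i,l}\varphi_{il},\qquad\mu_i:=\sum_l\chi_{il}\,D^2e_{il},\qquad\mu:=\frac1m\sum_i\mu_i.$$
The Hessians are matrix-valued measures, and
$$\frac1m\sum_{i,l}\chi_{il}\,D^2\varphi_{il}=S+\mu\quad\text{on }\mathbb B. \tag{14}$$
We will show that $\mu$ is small on average at all scales well above $s^n$. For a kernel $\kappa$, write $\kappa_r=r^{-n}\kappa(\cdot/r)$.

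**Part I: One direction.** We claim that, for every Schwartz function $\kappa$, every $r\le s$, and every unit vector $v\perp a_i$,
$$\|\kappa_s*\mu_i\|_1\le C\eta,\qquad\|\kappa_r*\mu_i\|_1\le C,\qquad\|\kappa_r*\mu_i\|_2^2\le Cs/r,\qquad\|\partial_v\kappa_r*\mu_i\|_1\le Cs/r, \tag{15}$$
where $C$ depends only on $n$ and $\kappa$.

For the first bound, move both derivatives from $e_{il}$ to $\chi_{il}$ and $\kappa_s$. Each $l$ then contributes at most $Cs^{-2}\cdot\eta s^2\cdot s$.

Next, let $\Sigma_l:=\{p\mid|p|\le5/2,\ |a_i\cdot p-ls|\le3s/2\}$. Applying (13) and convexity on balls of radius $s/2$ gives $|\nabla e_{il}|\le Cs$ almost everywhere on $\Sigma_l$. The measure $D^2\varphi_{il}$ is positive semi-definite, so its trace $\Delta\varphi_{il}$ controls its total variation. Testing the trace against a bump function shows that its mass is at most $Csr^{n-1}$ on each ball of radius $r\le s/10$ centered in $\operatorname{supp}\chi_{il}$. Consequently, $\mu_i$ has mass at most $Csr^{n-1}$ on every ball of radius $r\le s$, and $\|\kappa_r*\mu_i\|_\infty\le Cs/r$.

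Let $\tilde\chi_l$ be a cutoff of the same product form as $\chi_{il}$. We take it supported in $\Sigma_l$ and equal to one on the $s/10$-neighborhood of $\operatorname{supp}\chi_{il}$. Its second derivatives are $O(s^{-2})$, but $\partial_v^2\tilde\chi_l=O(1)$. Integration by parts gives
$$\int\tilde\chi_l\,\Delta\varphi_{il}\le Cs,\qquad\int\tilde\chi_l\,\partial_v^2\varphi_{il}=\int e_{il}\,\partial_v^2\tilde\chi_l\le Cs^3. \tag{16}$$
Summing the first estimate over $l$ shows that $\mu_i$ has total mass at most $C$. This proves the second bound in (15). Together with the $L^\infty$ bound, it proves the third.

By positive semi-definiteness, the Cauchy–Schwarz inequality, and (16), the measure $\nabla\partial_ve_{il}=D^2\varphi_{il}\,v$ has mass at most $C(s\cdot s^3)^{1/2}=Cs^2$ on $\operatorname{supp}\chi_{il}$. Dropping the indices $i,l$, for coordinates $\alpha,\beta$ we have
$$\partial_v(\chi\,\partial_\alpha\partial_\beta e)=\partial_\alpha(\chi\,\partial_\beta\partial_ve)-(\partial_\alpha\chi)\,\partial_\beta\partial_ve+(\partial_v\chi)\,\partial_\alpha\partial_\beta e.$$
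After convolution with $\kappa_r$, the three terms have $L^1$ norms at most $Cs^2/r$, $Cs$, and $Cs$. Summing over $l$ proves the last bound in (15).

**Part II: Orthogonality of directions.** Write $\|u\|:=\inf\{\|u'\|_1+\|u''\|_2\mid u=u'+u''\}$. Let the Fourier transform of $\kappa$ be supported in $\{\frac12\le|\xi|\le2\}$. We claim that
$$\|\kappa_r*\mu\|\le C\delta,\qquad\text{where }\delta:=(s^n/r)^{1/(n+1)}\text{ and }r\le s. \tag{17}$$
By (15), we may assume that $\delta\le1$. Let $u_i=\kappa_r*\mu_i$, and let $\tau_i$ be the centered isotropic Gaussian measure on the hyperplane $a_i^\perp$ with standard deviation $\delta r/s$. The last bound in (15) gives
$$\|u_i-\tau_i*u_i\|_1\le C\delta.$$

For $|\xi|\ge1/(2r)$, let $\theta_i$ be the sine of the angle between $\xi$ and $a_i$. At most $C(1+\theta/s)^{n-1}$ indices satisfy $\theta_i\le\theta$. Therefore
$$\sum_i|\hat\tau_i(\xi)|^2\le\sum_i\exp\Big(-\frac{\delta^2\theta_i^2}{4s^2}\Big)\le C\delta^{1-n}.$$
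By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\Big\|\frac1m\sum_i\tau_i*u_i\Big\|_2^2\le\frac{C\delta^{1-n}}{m^2}\sum_i\|u_i\|_2^2\le C\delta^{1-n}\,\frac{s^n}{r}=C\delta^2.$$
This proves (17).

**Part III: Summing the scales.** Let $\kappa^0$ be a Schwartz function whose Fourier transform equals one on $\mathbb B$ and vanishes outside $2\mathbb B$. With $\kappa=\kappa^0-\kappa^0_2$ and $\varrho_j=2^{-j}s$, we have
$$\mu=\kappa_s^0*\mu+\sum_{j\ge1}\kappa_{\varrho_j}*\mu.$$
Write $\kappa=\kappa'*\kappa$ with a Schwartz function $\kappa'$ of mean zero. Every test function $\psi$ satisfies $\|\psi_r*\kappa'_{\varrho_j}\|_1\le C_\psi\min\{1,\varrho_j/r\}$. Hence (15) and (17) give
$$\|\psi_r*\mu\|\le C_\psi\Big(\eta+\sum_j\min\{1,\varrho_j/r\}\,(s^n/\varrho_j)^{\frac1{n+1}}\Big)\le C_\psi\Big(\eta+(s^n/r)^{\frac1{n+1}}\Big). \tag{18}$$

**Part IV: Localization.** Put $r=Ks^n$, where $K$ is a large constant and $s_0$ is so small that $r\le s/10$. For $p\in\frac12\mathbb B$, define the convex functions
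$$\Phi_p:=\frac1m\sum_{i,l}\chi_{il}(p)\,\varphi_{il},\qquad\tilde\Phi_p(y):=r^{-2}\Phi_p(p+ry)\quad(y\in\mathbb B).$$
On $p+r\mathbb B$, the weight $\chi_{il}$ differs from $\chi_{il}(p)$ by at most $Cr/s$. The difference vanishes outside the $r$-neighborhood of $\operatorname{supp}\chi_{il}$. By (14), (16), and Fubini's theorem,
$$\int_{\frac12\mathbb B}r^{-n}\,\big|D^2\Phi_p-S-\mu\big|(p+r\mathbb B)\,dp\le Cr/s.$$
Together with (18), this yields, for every $\psi\in C_c^\infty(\operatorname{int}\mathbb B)$,
$$\int_{\frac12\mathbb B}\Big|\int\psi\;d(D^2\tilde\Phi_p-S)\Big|\,dp\le C_\psi\Big(\eta+K^{-\frac1{n+1}}+Ks^{n-1}\Big). \tag{19}$$

Call a convex function on $\mathbb B$ *round* if, up to an affine function, it is within $c_0/100$ of $\frac12y^\top Sy$ on $\frac12\mathbb B$. There are finitely many test functions $\psi_\nu$ and an $\eta_0>0$, depending only on $n$, such that a convex $\varphi$ is round whenever
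$$\Big|\int\psi_\nu\,d(D^2\varphi-S)\Big|\le\eta_0\quad\text{for all }\nu.$$
Otherwise, a countable dense family of test functions would produce matrices $S_j\to S_\infty$ and convex functions $\varphi_j$, not round for $S_j$, whose Hessians have locally bounded mass and converge weakly to $S_\infty$. Normalize $\varphi_j\ge\varphi_j(0)=0$. By convexity and the divergence theorem, the mass of $\Delta\varphi_j$ in a ball centered at the origin bounds the mean of $\varphi_j$ over its boundary. So the $\varphi_j$ are locally uniformly bounded. A subsequence converges locally uniformly to a function with Hessian $S_\infty$, which is a contradiction.

Now choose $\eta$ small and $K$ large, and then $s_0$ small; here we use $n\ge2$. By (19) and Markov's inequality, $\tilde\Phi_p$ is round for at least half of the points $p\in\frac12\mathbb B$, in measure. Among these points, select a $2r$-separated set with at least $cr^{-n}$ elements. Note that $r^{-n}=K^{-n}s^{-n^2}$.

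After subtracting the affine function, a round piecewise affine function attains its minimum over $\frac12\mathbb B$ only in the interior. An extreme point of the set of minimizers is then a vertex. Moreover, a round function is not affine on any radius of $\frac12\mathbb B$, because the midpoint defect of the quadratic there is at least $c_0/32$.

Since $\Phi-\Phi_p$ is convex, $\Phi$ inherits both properties on $p+\frac r2\mathbb B$. Thus each selected point contributes its own vertex of $\Phi$, and no two selected points lie in the same affine piece. ∎

### 5.3 Lower Bounds for Templates

*Proof of Theorem 3.* For the first statement and $\mathcal L_1$, take $\ell(x)=\max\{|x|/4,\ p\cdot x\}$ with $p\in\Omega_1:=\frac12e+\frac18\mathbb B$. This function equals $p\cdot x$ on $e+\frac18\mathbb B$. Hence every subgradient of $M_z$ at $e$ lies within $16\varepsilon$ of $p$. One such subgradient is a slope $-G_j/h_j$. So the slopes form a $16\varepsilon$-net of $\Omega_1$, and $\mathsf f\ge c\varepsilon^{-n}$.

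For $\mathcal L_2$, take $\ell=\frac12|x|^2$. Every affine piece of $M_z$ in $X$ has diameter at most $4\sqrt\varepsilon$. Hence $\mathsf f\ge c\varepsilon^{-n/2}$.

For the second statement, note that (2) implies $P(z+z')=P(z)+P(z')$ on the configuration cone. One inclusion follows from the facet representation and the other from the vertex representation. Thus the functions
$$M_z^*(p)=H_{P(z)}(p,-1),\qquad Ez\le0,$$
plus arbitrary affine functions, form a convex cone $\mathcal C$. Each member has at most $\mathsf v$ affine pieces. Each of its vertices $p$ gives a facet of $P(z)$ with normal $(p,-1)$, so it has at most $\mathsf f$ vertices.

We will use the following fact. Let $|M_z-\ell|\le\varepsilon$ on $X$, and suppose that $p\cdot x-\ell(x)$ stays more than $2\varepsilon$ below $\ell^*(p)$ on $\partial X$ and is maximized in $X$. Then $p\cdot x-M_z(x)$ has a maximizer over $X$ in the interior of $X$. By concavity this maximizer is global, so $|M_z^*(p)-\ell^*(p)|\le\varepsilon$.

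*The class $\mathcal L_1$.* For $a\in\mathcal A$ and $b\in[\frac14,1]$, let
$$\ell(x)=\min_{0\le t\le1}|x-ta|+tb.$$
Then $\ell\in\mathcal L_1$ and $\ell^*(p)=(a\cdot p-b)_+$ on $\mathbb B$, with a maximizer in $\{0,a\}$. For $p\in\Omega_1$ and $|x|=3$, we have $p\cdot x-\ell(x)\le-\frac18$. Thus $\mathcal C$ approximates each of these hinge functions within $\varepsilon$ on $\Omega_1$.

Let $s=8\varepsilon/\eta$, and consider a slab $|a\cdot p-b|\le2s$ that meets $\Omega_1$. Since $a\cdot p\in[0.325,0.625]$ on $\Omega_1$, all offsets $b+\nu\varepsilon$ with $\nu\in\mathbb Z$ and $|\nu|\varepsilon\le3s$ lie in $[\frac14,1]$ for small $\varepsilon$. On the slab, the function
$$\varepsilon\sum_\nu(a\cdot p-b-\nu\varepsilon)_+$$
agrees with $\frac12(a\cdot p)^2$ up to an affine function and an error of $\varepsilon^2/8$. Replacing the hinges by their approximations adds an error of at most $7s\varepsilon$. The total is at most $8s\varepsilon=\eta s^2$. So (13) holds, and Proposition 2 gives $\min\{\mathsf f,\mathsf v\}\ge c\varepsilon^{-n^2}$.

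*The class $\mathcal L_2$.* Let $\Pi_a$ be the orthogonal projection onto $a^\perp$, and let
$$\ell(x)=\tfrac12|x|^2+\max\{0,\ |\Pi_a(x-e)|+4\,e\cdot x-2\}.$$
The second term is $5$-Lipschitz and vanishes on $\frac15\mathbb B$, so $\ell\in\mathcal L_2$. For $p=5e+p'$ with $|p'|\le\frac14$, the maximizer of $p\cdot x-\ell(x)$ is $e+(a\cdot p')a$. Hence $\ell^*(p)=\frac12(a\cdot p)^2$ plus an affine function on $\Omega_2:=5e+\frac14\mathbb B$. Strong convexity provides the required gap on $\partial X$. Thus (13) holds on $\Omega_2$ with $s=(\varepsilon/\eta)^{1/2}$, and $\min\{\mathsf f,\mathsf v\}\ge c\varepsilon^{-n^2/2}$. ∎

### 5.4 Universal Minkowski Classes

The configuration class of a polytope $Z$ consists of all polytopes whose normal fan is refined by that of $Z$. Following [2], it is *$\varepsilon$-dense* if it approximates every compact convex set $Y$ within Hausdorff distance $\varepsilon\operatorname{diam}Y$.

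**Theorem 4.** *Let $n\ge2$, and let $\varepsilon$ be small. The least number of facets of a polytope in $\mathbb R^{n+1}$ with an $\varepsilon$-dense configuration class lies between*
$$c\,\varepsilon^{-n^2}\qquad\text{and}\qquad C\,\varepsilon^{-n^2}\big(\log\tfrac1\varepsilon\big)^{n^2+2n}.$$
*The same bounds hold for vertices.*

*Proof.* The segment from $0$ to $(a,b)$ has support value $(a\cdot p-b)_+$ in direction $(p,-1)$. So the lower bound follows from the argument for $\mathcal L_1$.

For the upper bound, we use logarithmically many layers, an idea that appears in a different form in [16]. Scale $Y$ to diameter $N=2^{\mathsf b-3}$. Translate it so that the last coordinate of $Y':=Y+\{0\}\times[-1,1]$ lies in $[1,2^{\mathsf b}-1]$.

Let $Y_h\subset\mathbb R^n$ be the non-empty slices of $Y'$ at integer heights $h$. Their convex hull contains $Y$. Let $\nu(h)<\mathsf b$ be the exponent of the largest power of two dividing $h$, and put $R_h:=2\nu(h)+1$. Define $P$ as the convex hull of all lattice points in the sets
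$$\big(Y_h+R_h[-1,1]^n\big)\times\{h\}.$$
Every point is a convex combination of the corners of a lattice cube containing it. Hence the slice of $P$ at height $h$ contains $Y_h+(R_h-1)[-1,1]^n$. In particular, $Y\subseteq P\subseteq Y+C\mathsf b\,\mathbb B$.

Consider an edge of $P$ between heights $h\ne h'$, with $\nu(h)\le\nu(h')$. Then $h'-h=l\,2^{\nu(h)}$ for an integer $l$. Suppose that $|l|>2\mathsf b$. The intermediate height $h''=h+\operatorname{sign}(l)\,2^{\nu(h)}$ satisfies $\nu(h'')>\nu(h)$. By convexity of $Y'$, the point of the edge at height $h''$ lies in $Y_{h''}+R[-1,1]^n$ with
$$R\le R_h+2\mathsf b/|l|<R_h+1\le R_{h''}-1.$$
This point is therefore the midpoint of a horizontal segment in $P$. That is impossible on a non-horizontal edge, so $|l|\le2\mathsf b$.

It follows that all edge vectors of $P$ belong to
$$\mathcal D:=\{v\in\mathbb Z^{n+1}\setminus\{0\}\mid|v|\le CN,\ v_{n+1}=l\,2^\nu\text{ with }|l|\le2\mathsf b,\ 0\le\nu<\mathsf b\}.$$
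This set does not depend on $Y$ and has $O(N^n\mathsf b^2)$ elements. The normal fan of the zonotope $Z=\sum_{v\in\mathcal D}[-v,v]$ is the arrangement of the hyperplanes $v^\perp$. It refines the normal fan of $P$ and has $O(|\mathcal D|^n)$ faces [18, Chapter 7]. The relative error is $O(\mathsf b/N)$, so it suffices to take $N$ of order $\varepsilon^{-1}\log(1/\varepsilon)$. ∎

Applying this construction to truncated epigraphs and adding $\mathbb K$ gives a triplet satisfying (2) that is $O(\varepsilon)$-accurate for $\mathcal L_1$. Hence the exponent $n^2$ in Theorem 3 cannot be increased.

## 6 Conclusions

The convex CLF conditions of [1] remain valid without the configuration constraint once vertices are replaced by witnesses that enclose the epigraph. The resulting program certifies its own accuracy, also for min-max problems, and its template has the optimal order of size. For system-independent templates with $n\ge2$, keeping the configuration constraint multiplies the exponent of that size by at least $n$.

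The lower bounds for configuration triplets concern reusable templates such as those of [2]. They do not exclude small triplets tailored to a known value function. The rates in Theorem 2 require (A) or (B), their constants have not been optimized, and no numerical experiments are reported here. Whether the logarithmic factor in Theorem 4 is necessary remains open.
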